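# Exact Growth Rates for Longest Ascents from Valued Constraint Graphs of Bounded Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaznatcheev and van Marle obtained exponentially long ascents from a valued constraint satisfaction problem (VCSP) on a path whose domains alternate between two and three states. We ask whether other constraints on the same domains could produce much longer ascents, and show that they cannot. Give each connected set of variables the weight $\prod(d_i-1)$, where the $d_i$ are its domain sizes, and let $Z$ be the total weight. We prove that on a chordal constraint graph with $n$ variables, every ascent has at most $nZ$ steps, whatever the constraints are. On proper interval graphs, if each domain allows transitions between consecutive values, we construct ordered ascents with exactly $Z$ steps. These change the first variable as often as any ascent can, and they include the 2-by-3 construction. Up to a factor $O(n)$, the longest ascent on a path with $d\ge3$ states therefore has length $(d-1)^n$. For Boolean VCSPs of fixed bandwidth $K\ge2$ and arity at most $K+1$, the growth rate is the $K$-step Fibonacci constant.

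## 1 Introduction

Local search improves an assignment one variable at a time, and so traces out an ascent in a fitness landscape. When the landscape is given by a valued constraint satisfaction problem (VCSP), we would like to read off from the constraint graph how long this can take. Much is known about whether the worst case is polynomial or exponential. Far less is known about the base of the exponential. An ascent never repeats an assignment, but how much of the search space can it really visit?

Kaznatcheev, Cohen and Jeavons [8] proved that ascents on a tree of $n$ Boolean variables have at most $\binom{n+1}{2}$ steps, and that a path of 3-state variables can have exponential ascents. Kaznatcheev and van Marle [9] found that every second variable of the path can be Boolean. Their 2-by-3 construction has an ascent of length $\Theta(2^{n/2})$ in a search space of size $\Theta(6^{n/2})$. This leaves a lot of room. Could better constraints on the same domains use it? And what happens if the 3-state variables are spread more thinly?

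Most recent constructions have aimed at simpler graphs. Exponential steepest ascents were obtained at pathwidth seven [4], four [9] and two [10, 13], and all ascents from a given assignment can be exponential at pathwidth three [11]. The overview by Cohen et al. [5] records these cases as $2^{\Theta(n)}$. Upper bounds in terms of vertex cover number are known for shortest, steepest and random ascents [5, 7]. Bounds on all ascents for general domains depend on the magnitudes of the constraints [2, 8]. Even for a path of 3-state variables, we know of no earlier bound that is independent of these magnitudes and improves on the base $3$.

In this article we determine the base for paths, and more generally for every fixed bandwidth and domain size. The answer is governed by a weighted count $Z$ of the connected sets in the constraint graph. The argument has four parts:

**Section 3:** Show that on a chordal graph, the number of times a variable changes is at most the total weight of the connected sets that contain it (see Theorem 8).

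**Section 4:** Extend the 2-by-3 construction to all proper interval graphs and domain sizes, with transitions between consecutive values. The resulting ordered ascent meets the bound exactly at the first variable, and within a factor $n$ in total length (see Theorem 15).

**Section 5:** Apply this to paths. The 2-by-3 ascent is within a factor $\lceil n/2\rceil$ of the longest possible, and Boolean variables contribute only a polynomial factor wherever they are placed.

**Section 6:** Apply it to constraints on $K+1$ consecutive variables, where Boolean domains give the $K$-step Fibonacci constants.

## 2 Background

Let $V=\{1,\dots,n\}$. Each variable $i$ has a finite *domain* $D_i$ of size $d_i\ge2$, with an undirected *transition relation* $R_i$. We call the domain *traceable* if its values can be named $0,\dots,d_i-1$ so that $R_i$ relates consecutive values. Complete relations and the domains of the 2-by-3 construction are traceable.

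For $Q\subseteq V$, let $X_Q=\prod_{i\in Q}D_i$, so that $X_\emptyset$ has one element. The elements $x$ of $X_V$ are *assignments*, and $x_Q$ is the restriction of $x$ to $Q$. We write $Q+u$ and $Q-u$ for $Q\cup\{u\}$ and $Q\setminus\{u\}$.

Let $G$ be a graph on $V$. We write $\Gamma(A)$ for the set of vertices outside $A$ that have a neighbour in $A$, and $\Gamma(u)$ for $\Gamma(\{u\})$. The empty set counts as a clique.

▶ **Definition 1.** *A* valued constraint *with scope $S$ is a function $C_S:X_S\to\mathbb Z$. A* VCSP on $G$ *is a finite set of valued constraints whose scopes are cliques of $G$. Its* fitness function *is $f(x)=\sum C_S(x_S)$.*

Our upper bound uses the constraints only through the following property, which we call *locality*. If $x$ and $y$ differ only at $u$, then $f(y)-f(x)$ is determined by $x_u$, $y_u$ and $x_{\Gamma(u)}$.

▶ **Definition 2.** *(Following [9]) Two assignments are* adjacent *if they differ at exactly one position $i$ and their values there are related by $R_i$. An* ascent *of length $T$ is a sequence $x^0,\dots,x^T$ of successively adjacent assignments with strictly increasing fitness, such that $x^T$ has no fitter adjacent assignment. It is* ordered *if each step changes the least position at which an improving transition is available.*

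With the domains fixed, $\ell(G)$ denotes the greatest length of an ascent in any VCSP on $G$.

▶ **Definition 3.** *A graph is* chordal *if it has no induced cycle of length at least four. A graph on $V$ is a* proper interval graph *if, whenever $i<j<k$ and $ik$ is an edge, both $ij$ and $jk$ are edges.*

Thus we always take proper interval graphs with their vertices suitably numbered. They are the graphs that arise from scopes made of consecutive variables. They are chordal, since the two neighbours of the least vertex on a cycle are adjacent.

▶ **Definition 4.** *The* weight *of $S\subseteq V$ is $\pi(S)=\prod_{i\in S}(d_i-1)$, with $\pi(\emptyset)=1$. We call $S$* connected *if it is non-empty and $G[S]$ is connected. For $W\subseteq V$, let*

$$Z(G)=\sum_{S\text{ connected}}\pi(S),\qquad Z_W(G)=\sum_{\substack{S\text{ connected}\\ S\cap W\neq\emptyset}}\pi(S).\tag{1}$$

For Boolean domains, $Z(G)$ is the number of connected sets. This number is also known to govern the running time of dynamic programming for the travelling salesman problem [3].

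▶ **Example 5.** For a complete graph, $Z(G)$ is the number of assignments minus one. For a path, the connected sets are the intervals. A Boolean path has $Z(G)=\binom{n+1}2$, and a path with domain sizes $2,3,2$ has $Z(G)=(1+2+1)+(2+2)+2=10$.

## 3 Bounding Ascents by Connected Sets

To count the steps that an ascent takes in a clique $W$, we replace $f$ by a function that has few distinct values, never decreases along an ascent, and increases at every step in $W$. Babichenko and Tamuz [2], adapting an argument of Tamuz and Tessler [14], also build such a function for a chosen variable. They discount each constraint according to its distance from that variable, which gives a bound in terms of the largest constraint value. We instead subtract a function that cancels the gains of many moves exactly.

### 3.1 Tolls and Tight Moves

Fix a VCSP on $G$. A *move at $u$* is an ordered pair $(x,y)$ of assignments that differ exactly at $u$ and satisfy $f(y)\ge f(x)$. Its *gain* is $f(y)-f(x)$. Moves ignore the transition relations and may have gain zero. Hence every step of an ascent is a move, and any two assignments that differ at exactly one position form a move in at least one order.

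▶ **Definition 6.** *A* toll *on $Q\subseteq V$ is a function $\varphi:X_Q\to\mathbb Z$ such that every move $(x,y)$ has non-negative* slack*:*

$$\big(f(y)-f(x)\big)-\big(\varphi(y_Q)-\varphi(x_Q)\big)\ \ge\ 0.\tag{2}$$

*A move is* tight *if its slack is zero. The* tight graph *$H_\varphi$ has vertex set $X_Q$, and has an edge $\{x_Q,y_Q\}$ for each tight move $(x,y)$ at a position in $Q$. The* position *of an edge is the coordinate in which its ends differ.*

Moves at positions outside $Q$ satisfy Equation (2) automatically. Tolls are the feasible node potentials of network optimisation [1], with gains in the role of arc costs.

For $U\subseteq Q$, we compare two quantities:

- $c(\varphi,U)$ is the number of components of $H_\varphi$ after deleting all edges with position in $U$.
- $z(Q,U)$ is the sum of $\pi(S)$ over all $S\subseteq Q$ such that every component of $G[S]$ meets $U$. The empty set is included, so $z(Q,\emptyset)=1$.

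▶ **Definition 7.** *A toll $\varphi$ on $Q$ is* sharp *if for every $A\subseteq V\setminus Q$,*

$$c\big(\varphi,\Gamma(A)\cap Q\big)\le z\big(Q,\Gamma(A)\cap Q\big).\tag{3}$$

The induction below needs a single toll to work for all sets $A$ at once.

### 3.2 Upper Bound for Chordal Graphs

Let $\theta(G)\le n$ be the least number of cliques that cover $V$.

▶ **Theorem 8.** *Consider any VCSP on a chordal graph $G$, with any transition relations. For each clique $W$, every ascent takes at most $Z_W(G)$ steps at positions in $W$. Consequently, $\ell(G)\le\theta(G)\,Z(G)$.*

The proof uses five lemmas. The first three hold in every graph: they combine tolls on separate sets, extend a toll by one variable, and make a tight graph connected. The last two use chordality to assemble a sharp toll from these operations.

▶ **Lemma 9.** *Let $Q$ be the disjoint union of sets $Q_1,\dots,Q_r$ with no edges of $G$ between them. If $\varphi_i$ is a sharp toll on $Q_i$ for each $i$, then $\varphi(p)=\sum_i\varphi_i(p_{Q_i})$ is a sharp toll on $Q$.*

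**Proof.** A move at $u\in Q_i$ has the same slack for $\varphi$ as for $\varphi_i$, so $\varphi$ is a toll. Suppose that such a move $(x,y)$ is tight. Overwrite the coordinates in $Q\setminus Q_i$ of both $x$ and $y$ by any common values. By locality, the result is again a tight move. Thus $H_\varphi$ contains the Cartesian product of the graphs $H_{\varphi_i}$, and for every $U\subseteq Q$,

$$c(\varphi,U)\le\prod_i c(\varphi_i,U\cap Q_i).$$

Each connected subset of $Q$ lies within one $Q_i$, so $z(Q,U)=\prod_i z(Q_i,U\cap Q_i)$. Now take $U=\Gamma(A)\cap Q$ and apply Equation (3) to each $\varphi_i$. ◀

The next lemma explains why a variable with $d_u$ values contributes the factor $d_u-1$.

▶ **Lemma 10.** *Let $\varphi$ be a toll on $Q$ and let $u\notin Q$. Then $\varphi'(p)=\varphi(p_Q)$ is a toll on $Q+u$. For every $U\subseteq Q$, writing $U^+=U\cup(\Gamma(u)\cap Q)$, we have*

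$$c(\varphi',U+u)\le(d_u-1)\,c(\varphi,U^+)+c(\varphi,U),\tag{4}$$

$$z(Q+u,U+u)=(d_u-1)\,z(Q,U^+)+z(Q,U).\tag{5}$$

**Proof.** Every move has the same slack for $\varphi'$ as for $\varphi$, so $\varphi'$ is a toll. Put $m^+=c(\varphi,U^+)$ and $m=c(\varphi,U)$, and call the components counted by $m^+$ *blocks*. View $X_{Q+u}$ as $d_u$ *layers*, each a copy of $X_Q$ with a fixed value of $u$.

First consider an edge of $H_\varphi$ with position outside $U^+$. It comes from a tight move at a position that is not adjacent to $u$. By locality, this move stays tight if we give $u$ any other value. The edge therefore appears in every layer of $H_{\varphi'}$. These copies divide $X_{Q+u}$ into $d_um^+$ connected pieces, one for each block in each layer.

Next consider the edges of $H_\varphi$ with position in $U^+\setminus U$. They join the $m^+$ blocks into $m$ components, so we can choose $m^+-m$ of them that form a forest on the blocks. Each chosen edge comes from a tight move $(x,y)$, and so appears in the layer given by $x_u$. Take one such copy of each chosen edge. The copies form a forest on the $d_um^+$ pieces, since a cycle would project to a closed walk with distinct edges in the forest on the blocks.

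None of the edges that we have used has position in $U+u$. Hence $c(\varphi',U+u)\le d_um^+-(m^+-m)$, which is Equation (4).

For Equation (5), the sets that omit $u$ contribute $z(Q,U)$. For $S\subseteq Q$, every component of $G[S+u]$ meets $U+u$ exactly when every component of $G[S]$ meets $U$ or contains a neighbour of $u$. Since $\pi(S+u)=(d_u-1)\pi(S)$, the sets that contain $u$ contribute $(d_u-1)z(Q,U^+)$. ◀

The third operation is the usual adjustment of node potentials until the tight arcs contain a spanning tree.

▶ **Lemma 11.** *For every toll $\varphi$ on $Q$, there is a toll $\psi$ on $Q$ such that $H_\psi$ is connected and contains $H_\varphi$.*

**Proof.** Suppose that $H_\varphi$ is disconnected. Split $X_Q$ into two non-empty parts with no edge of $H_\varphi$ between them. Some two elements of different parts differ at exactly one position. If we extend both by the same values outside $Q$, then they form a move in some order. So for one of the parts, say $Y$, there is a move $(x,y)$ that *enters* $Y$, meaning that $x_Q\notin Y$ and $y_Q\in Y$.

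No move that enters or leaves $Y$ is tight. Let $\varepsilon>0$ be the least slack of a move that enters $Y$, and add $\varepsilon$ to $\varphi$ on $Y$. The slack of entering moves falls by $\varepsilon$, the slack of leaving moves rises by $\varepsilon$, and all other slacks are unchanged. We obtain a toll whose tight graph keeps all its edges and gains an edge between the two parts. The number of components has decreased, so repeating this step gives $\psi$. ◀

We need one standard fact about chordal graphs, whose proof we include.

▶ **Lemma 12.** *Let $G$ be chordal, and let $Q$ be a connected set such that $\Gamma(Q)$ is a clique. Then some $u\in Q$ is adjacent to every vertex of $\Gamma(Q)$.*

**Proof.** Choose $u\in Q$ with the most neighbours in $\Gamma(Q)$, and suppose that $a\in\Gamma(Q)$ is not one of them. Let $u=q_0,q_1,\dots,q_r$ be a shortest path in $G[Q]$ from $u$ to a neighbour of $a$. Take any neighbour $b\in\Gamma(Q)$ of $u$, and let $q_i$ be the last vertex on the path that is adjacent to $b$. If $i<r$, then $b,q_i,\dots,q_r,a$ is an induced cycle of length at least four. So $q_r$ is adjacent to every such $b$, and also to $a$. This contradicts the choice of $u$. ◀

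▶ **Lemma 13.** *If $G$ is chordal and $\Gamma(Q)$ is a clique, then there is a sharp toll on $Q$.*

**Proof.** We use induction on $|Q|$. For $Q=\emptyset$, the zero function is a sharp toll. If $G[Q]$ has several components $Q_i$, then each $\Gamma(Q_i)\subseteq\Gamma(Q)$ is a clique, and we apply the inductive hypothesis and Lemma 9.

Now let $Q$ be connected, and take $u$ from Lemma 12. The set $\Gamma(Q-u)$ is contained in the clique $\Gamma(Q)+u$, so there is a sharp toll $\varphi$ on $Q-u$. Extend it to $\varphi'$ on $Q$ by Lemma 10, and let $\psi$ be the toll obtained from $\varphi'$ by Lemma 11. We check Equation (3) for $\psi$ and a given $A\subseteq V\setminus Q$.

If $\Gamma(A)\cap Q=\emptyset$, then both sides equal $1$, because $H_\psi$ is connected.

Otherwise $A$ contains a vertex of $\Gamma(Q)$, and so $u\in\Gamma(A)$. Put $U=\Gamma(A)\cap(Q-u)$. Then $\Gamma(A)\cap Q=U+u$ and $U^+=\Gamma(A+u)\cap(Q-u)$. Using Lemma 10, and the sharpness of $\varphi$ for both $A$ and $A+u$, we get

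$$c(\psi,U+u)\le c(\varphi',U+u)\le(d_u-1)\,z(Q-u,U^+)+z(Q-u,U)=z(Q,U+u).$$

Thus $\psi$ is sharp. ◀

**Proof of Theorem 8.** Write $W=\{u_1,\dots,u_s\}$ and $Q_0=V\setminus W$. Since $\Gamma(Q_0)\subseteq W$, Lemma 13 gives a sharp toll $\varphi_0$ on $Q_0$. Let $Q_j=Q_{j-1}+u_j$, and let $\varphi_j$ be the extension of $\varphi_{j-1}$ to $Q_j$ from Lemma 10. For $A\subseteq\{u_{j+1},\dots,u_s\}$, put

$$U_j(A)=\{u_1,\dots,u_j\}\cup(\Gamma(A)\cap Q_0).$$

We claim that $c(\varphi_j,U_j(A))\le z(Q_j,U_j(A))$ for all such $j$ and $A$. For $j=0$ this is sharpness. For $j\ge1$, apply Lemma 10 with $u=u_j$ and $U=U_{j-1}(A)$. Then $U+u=U_j(A)$ and $U^+=U_{j-1}(A+u_j)$, so the claim follows by induction from Equations (4) and (5).

Taking $j=s$ and $A=\emptyset$ gives $c(\varphi_s,W)\le z(V,W)$. As $W$ is a clique, at most one component of any $G[S]$ can meet it. Hence $z(V,W)=1+Z_W(G)$.

Now define

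$$g(x)=f(x)-\varphi_s(x)=f(x)-\varphi_0(x_{V\setminus W}).\tag{6}$$

For any move $(x,y)$, the difference $g(y)-g(x)$ is its slack. So $g$ is constant on the components of $H_{\varphi_s}$, and it takes at most $c(\varphi_s,W)\le1+Z_W(G)$ values. It never decreases along an ascent. At a step in $W$ the toll does not change, so $g$ increases strictly. There are therefore at most $Z_W(G)$ such steps.

Summing over a clique cover and using $Z_W(G)\le Z(G)$ gives the bound on $\ell(G)$. ◀

The same proof applies to real-valued constraints. It also bounds the number of improving steps in a walk that may take any number of fitness-neutral steps in between, since $g$ does not decrease on those either.

## 4 Parity Constraints with Long Ordered Ascents

Let $G$ be a proper interval graph with traceable domains $D_i=\{0,\dots,d_i-1\}$. Write $\Gamma^-(i)$ and $\Gamma^+(i)$ for the neighbours of $i$ that are smaller and larger than $i$, respectively. We let each variable sweep through its domain, and reverse its direction whenever a larger neighbour takes a step. Such reflection is the idea behind the Klee–Minty cube [12]. The weights and the unit-gain argument below directly generalise those of Kaznatcheev and van Marle [9, Section 4].

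Define

$$h_i(x)=\begin{cases}x_i&\text{if }\sum_{j\in\Gamma^+(i)}x_j\text{ is even},\\ d_i-1-x_i&\text{otherwise},\end{cases}\qquad\quad w_j=1+\sum_{i\in\Gamma^-(j)}(d_i-1)\,w_i.\tag{7}$$

The scope $\Gamma^+(i)+i$ of $h_i$ is a clique. So the constraints $w_ih_i$ form a VCSP on $G$, with fitness function $f=\sum_iw_ih_i$.

To relate these weights to $Z(G)$, observe that $S=\{s_1<\dots<s_r\}$ is connected exactly when each $s_t$ with $t<r$ is adjacent to $s_{t+1}$. Indeed, by Definition 3, any edge between $\{s_1,\dots,s_t\}$ and $\{s_{t+1},\dots,s_r\}$ forces the edge $s_ts_{t+1}$. By induction on $j$, it follows that $(d_j-1)w_j$ is the total weight of the connected sets with largest element $j$. Thus

$$\sum_{j=1}^n(d_j-1)\,w_j=Z(G).\tag{8}$$

In the same way, the total weight $a_i$ of the connected sets with least element $i$ satisfies

$$a_i=(d_i-1)\Big(1+\sum_{j\in\Gamma^+(i)}a_j\Big).\tag{9}$$

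▶ **Proposition 14.** *The VCSP given by Equation (7) has an ordered ascent from $0^n$ of length $Z(G)$, in which variable $i$ changes exactly $a_i$ times.*

**Proof.** Call $i$ *saturated* if $h_i$ has its maximum value $d_i-1$. Suppose that some position is unsaturated, and let $j$ be the least one. A change at $i<j$ can affect only $h_1,\dots,h_i$. All of these are at their maximum, so such a change is not improving.

At position $j$, we can change $x_j$ by $+1$ or $-1$ so that $h_j$ rises by one. This switches the parity in $h_i$ for each $i\in\Gamma^-(j)$, so each of these falls from $d_i-1$ to $0$. No other constraint changes. The gain is

$$w_j-\sum_{i\in\Gamma^-(j)}(d_i-1)\,w_i=1.$$

Starting from $f(0^n)=0$ and repeating this step, we follow an ordered ascent that ends when every position is saturated. The final assignment is a global maximum, and its fitness is $Z(G)$ by Equation (8). The ascent therefore has length $Z(G)$.

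Along this ascent, $h_i$ starts at $0$ and ends at $d_i-1$. It rises by one at each step at $i$, and falls by $d_i-1$ at each step in $\Gamma^+(i)$. So the numbers of steps at the different positions satisfy Equation (9), which determines them uniquely from $i=n$ downwards. ◀

▶ **Theorem 15.** *Let $G$ be a proper interval graph with traceable domains. Then*

$$Z(G)\le\ell(G)\le\theta(G)\,Z(G).\tag{10}$$

*Moreover, if $W=\{1,\dots,k\}$ is a clique, then the greatest number of steps in $W$, over all ascents of all VCSPs on $G$, is exactly $Z_W(G)$.*

**Proof.** The upper bounds are Theorem 8. The lower bounds follow from Proposition 14, because a connected set meets $W$ exactly when its least element is at most $k$, so that $a_1+\dots+a_k=Z_W(G)$. ◀

In the construction, the preferred direction of a variable is set only by its larger neighbours. General constraints allow influence to run both ways. Theorem 15 says that this freedom cannot produce even one more change of the first variable. It can increase the total length, so the lower bound in Equation (10) is not always an equality (see Appendix A).

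## 5 Longest Ascents on 2-by-3 and Other Paths

Let $P_n$ be the path on $V$, for which $\theta(P_n)=\lceil n/2\rceil$. Give the odd variables two states and the even variables three, and rename $0,1,2$ as $A,B,C$. For $i<n$, the constraint $h_i$ is then the matrix $M$ of [9] when $i$ is odd, and the matrix $L$ when $i$ is even. The weights are $w_{2k-1}=2^{k+1}-3$ and $w_{2k}=2^{k+1}-2$. So Equation (7) is exactly the 2-by-3 construction, and the length found in [9] is a weighted count of intervals:

$$Z(P_n)=\begin{cases}3\cdot2^{r+2}-7r-12,&n=2r,\\ 2^{r+4}-7r-15,&n=2r+1.\end{cases}\tag{11}$$

▶ **Corollary 16.** *Consider any VCSP on a path with domain sizes $2,3,2,3,\dots$ and any transition relations. Every ascent changes the first variable at most $3\cdot2^r-3$ times if $n=2r$, and at most $2^{r+2}-3$ times if $n=2r+1$. The ascent of Kaznatcheev and van Marle attains this bound, and no ascent is more than $\lceil n/2\rceil$ times as long as theirs.*

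**Proof.** We have $Z_{\{1\}}(P_n)=\sum_{j=1}^n2^{\lfloor j/2\rfloor}$, which has the stated values. Apply Theorem 8 and Proposition 14. ◀

In particular, allowing the transition between $A$ and $C$ does not change the growth rate $\sqrt2$. The same reasoning handles every sequence of domain sizes.

▶ **Corollary 17.** *For a path with traceable domains,*

$$\prod_{i=1}^n(d_i-1)\ \le\ \ell(P_n)\ \le\ n^3\prod_{i=1}^n(d_i-1).\tag{12}$$

*If all the domains have the same size $d\ge3$, then $(d-1)^n\le\ell(P_n)\le2(n+1)(d-1)^n$.*

**Proof.** There are $\binom{n+1}2$ intervals, and the whole path has the largest weight among them. So Equation (12) follows from Equation (10). For equal sizes $d\ge3$,

$$Z(P_n)=\sum_{s=0}^{n-1}(s+1)(d-1)^{n-s}\le(d-1)^n\sum_{s\ge0}(s+1)2^{-s}=4(d-1)^n,$$

and $\lceil n/2\rceil\le(n+1)/2$. ◀

This answers the question about spreading out the 3-state variables. If a path has $k$ of them and all other variables are Boolean, then $2^k\le\ell(P_n)\le n^32^k$, wherever they are placed. All ascents are guaranteed to be polynomial exactly when $k=O(\log n)$. Ascents of length $2^{\Omega(n)}$ are possible exactly when $k=\Omega(n)$.

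## 6 Growth Rates for Bounded Bandwidth

A VCSP has *bandwidth* at most $K$ if its variables can be numbered so that each scope lies within $K+1$ consecutive positions. Equivalently, it is a VCSP on the graph $P_n^K$ in which distinct $i$ and $j$ are adjacent when $|i-j|\le K$. Constraints of every arity up to $K+1$ are allowed. For example, the Boolean VCSP of pathwidth four in [9] has bandwidth four.

For $d\ge2$ and $K\ge1$, let $\lambda_{d,K}$ be the unique positive solution of

$$(d-1)\big(\lambda^{-1}+\lambda^{-2}+\dots+\lambda^{-K}\big)=1.\tag{13}$$

The left-hand side is decreasing in $\lambda$. It equals $(d-1)K$ at $\lambda=1$ and $1-d^{-K}$ at $\lambda=d$. So $1<\lambda_{d,K}<d$, except for the Boolean path, where $\lambda_{2,1}=1$.

▶ **Corollary 18.** *Fix $(d,K)\ne(2,1)$, and let all domains be traceable and of size $d$. Then $\ell(P_n^K)=\Omega(\lambda_{d,K}^n)$ and $\ell(P_n^K)=O(n\lambda_{d,K}^n)$.*

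**Proof.** Write $\lambda=\lambda_{d,K}$. Since $P_n^K$ is a proper interval graph, Theorem 15 reduces the claim to $Z(P_n^K)=\Theta(\lambda^n)$. Put $w_j=0$ for $j\le0$, and let $\gamma=1/((d-1)K-1)>0$. By Equation (7), the numbers $v_j=w_j+\gamma$ satisfy

$$v_j=(d-1)(v_{j-1}+\dots+v_{j-K})\qquad\text{for }j\ge1.$$

The inequalities $\gamma\lambda^j\le v_j\le\gamma\lambda^{j+K-1}$ hold for $1-K\le j\le0$. By Equation (13) and induction, they hold for all larger $j$. Equation (8) now gives $Z(P_n^K)=(d-1)\sum_{j=1}^n(v_j-\gamma)=\Theta(\lambda^n)$. ◀

For Boolean domains, these growth rates are the $K$-step Fibonacci constants:

| Bandwidth $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\lim_{n\to\infty}\ell(P_n^K)^{1/n}$ | $1$ | $1.618\ldots$ | $1.839\ldots$ | $1.927\ldots$ |

At $K=2$, Equation (9) gives $a_1=F_{n+2}-1$, where $F_1=F_2=1$ are the first Fibonacci numbers. So with arbitrary constraints on triples of consecutive bits, the first bit can flip $F_{n+2}-1$ times in an ascent, and never more.

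## 7 Summary, Open Questions, and Biological Evolution

We bounded all ascents on a chordal constraint graph by a weighted count of its connected sets, with no assumption on the magnitudes of the constraints. For proper interval graphs with traceable domains, the bound is exact at the first variable and within a factor $n$ for the whole ascent. This gives the growth rate of the longest ascent for every fixed bandwidth and domain size. It also shows that the 2-by-3 construction of [9] has the largest growth rate that its domains permit.

Theorem 8 is not tight on every chordal graph. A Boolean star has exponentially many connected sets but only quadratic ascents [8]. On paths, we have not determined the total length exactly. For a Boolean path the factor $\theta(G)$ is unnecessary, since $\ell(P_n)=\binom{n+1}2=Z(P_n)$ by [8]. Appendix A shows that it cannot simply be deleted for other domain sizes, but we expect that a constant can replace it:

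▶ **Conjecture 19.** *There is a constant $C$ such that $\ell(P_n)\le C\cdot Z(P_n)$ for all $n$ and all domain sizes.*

We also do not know whether Theorem 8 needs chordality. It applies to any VCSP after adding edges to make the graph chordal, but this can greatly increase $Z$. If the theorem held for cycles themselves, then a cycle of $d$-state variables would have the same growth rate $d-1$ as a path.

In evolutionary biology, variables are loci, values are alleles, and ascents are adaptive walks. Boolean VCSPs on $P_n^K$ are the landscapes of the NK model with adjacent neighbourhoods [6], taken on a linear genome and with arbitrary fitness tables. Corollary 18 gives the worst-case growth rate of adaptive walks in this model. For a circular genome, listing the loci as $1,n,2,n-1,\dots$ gives bandwidth at most $2K$, so the rate lies between $\lambda_{2,K}$ and $\lambda_{2,2K}<2$. By the remark after the proof of Theorem 8, neutral drift does not raise these upper bounds on the number of beneficial substitutions. For fixed $K\ge2$, interactions between nearby loci can therefore sustain adaptation for exponentially many steps, but those steps reach only an exponentially small fraction of the genotypes.

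## A A path with an ascent longer than $Z$

Take $D_1=D_3=\{0,1\}$ and $D_2=\{A,B,C,D\}$ with complete transition relations. Then $Z(P_3)=(1+3+1)+(3+3)+3=14$. Let

$$C_{\{1,2\}}=\begin{pmatrix}1&9&16&8\\2&3&15&14\end{pmatrix},\qquad C_{\{2,3\}}=\begin{pmatrix}0&0&0&0\\10&1&-10&-1\end{pmatrix},\tag{14}$$

where in both matrices the rows are indexed by the Boolean variable and the columns by $A,B,C,D$. The assignments

$$0A0,\ 1A0,\ 1B0,\ 1B1,\ 1C1,\ 0C1,\ 0D1,\ 0D0,\ 0B0,\ 0B1,\ 0A1,\ 1A1,\ 1D1,\ 1D0,\ 1C0,\ 0C0$$

have fitness $1,2,\dots,16$ in this order, and consecutive ones differ at one position. They form an ascent of length $15$ that visits the whole search space.
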